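# Learning to Abstain in Polynomial Time: A Dichotomy for Linear Scores under Arbitrary Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

When part of the data says nothing about its label, a learner should locate that part and abstain on it. We determine when this is possible in polynomial time for a general family of linear models. A hidden state is the winner among $k$ noisy affine scores, and the label is drawn from the corresponding column of a noise matrix $H$. The covariate distribution and the joint law of the score noise are arbitrary and unknown. For every fixed $H$ whose columns are not all equal, we prove a dichotomy. If the columns are linearly independent, the conditional label distribution can be learned in polynomial time, and with it the optimal rule for every abstention cost. No margin, norm or smoothness assumption is needed, and $H$ may be unknown. If the columns are dependent, no polynomial-time learner exists under a standard lattice assumption. The hardness result also covers the generative process of Zhang et al. (2023) with a linear predictor and a linear selector, for every noise gap.

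## 1 Introduction

In financial forecasting and medical diagnosis, the quality of a label depends on the input. Some inputs determine their outcome almost exactly, while for others the outcome is close to a coin flip. Zhang et al. (2023) model this with a latent selector that separates informative from uninformative data. They show that the selector can be recovered from a modest number of samples, although it is never observed.

Their guarantees require exact minimization of $0$–$1$ risks, and the algorithm they run is a heuristic. This leaves a basic question open even for linear classes: when can an *efficient* learner find out where the data is informative?

This paper answers the question for linear models with any fixed number of hidden states. We allow two kinds of noise. *Score noise* perturbs the affine scores before the winning state is chosen, so it creates regions of ambiguous labels whose location is unknown. *Label noise* then passes the state through a matrix $H$. A state may be a class, or it may mean "uninformative". Efficient learning turns out to be possible exactly when the label distribution determines the state distribution.

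The main contribution is the algorithm for three or more states. With three states, the probability of one state is already an arbitrary bivariate distribution function of two unknown linear forms. Our lower bound shows that learning this probability from one-versus-rest labels is intractable. The states must therefore be learned jointly.

Joint learning meets a problem of scale. Some score differences can vary exponentially more than others, and a linear test then detects only the largest. We construct a chain of $k$ nested subsets of the sample. If linear tests find no signal along the chain, each step certifies one more split of the set of states. On the last subset the label distribution is nearly constant. The algorithm never has to know which splits were certified.

## 2 Related work

**Selective learning.** Chow (1970) identified the optimal rejection rule, and Cortes et al. (2016) studied a predictor trained together with a separate rejector. Zhang et al. (2023, 2025) give statistical guarantees for selectors and for reweighted predictors. Hardness results for linear classifier–rejector pairs and for reliable learning of halfspaces appear in Mozannar et al. (2023) and Huang and Juba (2026). Those models permit arbitrary labels in part of the domain.

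**Efficient learning with noisy labels.** Halfspaces are learnable under random classification noise (Blum et al., 1998), and under Massart noise up to the worst-case noise rate (Diakonikolas et al., 2019, 2021). A known invertible noise matrix can be undone by loss correction (Patrini et al., 2017).

With $H=I$, our model is the random utility model of discrete choice (McFadden, 1974), with the noise law left unspecified as in Manski (1975). For two states it is a monotone single-index model. Published algorithms handle Lipschitz links with bounded weights (Kalai, 2004; Kalai and Sastry, 2009; Kakade et al., 2011), or Gaussian covariates (Wang et al., 2025). Agarwal et al. (2014) treat several classes under regularity conditions on the link. We know of no earlier polynomial-time learner for three or more states in which both the covariates and the score noise are unrestricted.

Several tools are borrowed. We reweight points by Forster's transform (Forster, 2002), which Diakonikolas et al. (2021) applied to noisy halfspaces. The outer loop is the boosting procedure behind regression graphs and multicalibration (Kalai, 2004; Hébert-Johnson et al., 2018). The positive correlation between choices and scores also underlies the estimators of Shi et al. (2018). Prediction at a new point follows Haussler et al. (1994).

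**Hardness.** Our hard instance follows an idea of Diakonikolas and Kane (2022) and Nasser and Tiegel (2022): hide the label in a tiny displacement along a secret direction, and make the remaining points imitate the average label. The closest result is that of Diakonikolas et al. (2025). They prove statistical query lower bounds for multiclass noise matrices in which one label distribution is a mixture of the others. Lattice-based hardness is known for Massart and agnostic halfspaces (Diakonikolas et al., 2022; Tiegel, 2023). Our reduction applies to all polynomial-time algorithms, produces an exactly prescribed noise pattern, and covers every nontrivial singular $H$.

## 3 Problem formulation

**Definition 1 (Noisy Score Process).** Let $k\ge2$ and let $u_1,\dots,u_k$ be affine functions on $\mathbb R^d$. Let $H$ be an $m\times k$ matrix whose columns $h_1,\dots,h_k$ are probability vectors. Draw a covariate $x$ and a noise vector $\xi\in\mathbb R^k$ independently, from arbitrary distributions. The hidden state and the observed label are

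$$
z=\arg\max_{j\in[k]}\{u_j(x)+\xi_j\},\qquad y\sim h_z,
$$

with ties resolved toward the smallest index. Write $q(x)$ for the conditional law of $z$, and $p(x)=Hq(x)$ for that of $y$.

The coordinates of $\xi$ may be dependent, discrete or heavy-tailed. In particular, $p$ may be discontinuous.

**Definition 2 (Visibility).** The visibility of $H$ is

$$
\kappa(H)=\min\Big\{\|Hv\|_1:\ \|v\|_1=1,\ \textstyle\sum_jv_j=0\Big\}\in[0,1].
$$

Each column sums to one, so $Hv=0$ forces $\sum_jv_j=0$. Hence $\kappa(H)>0$ exactly when the columns are linearly independent.

With a constant noise gap $\lambda\in(0,\frac12]$, the process of Zhang et al. (2023) has labels in $\{\pm1\}$ and

$$
\mathbb E[y\mid x]=f^*(x)\big(\tfrac12+\lambda g^*(x)\big). \tag{1}
$$

Here $f^*$ is the predictor, and $g^*(x)=+1$ on informative data and $-1$ elsewhere. Three examples relate this process to Definition 1.

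- **An uninformative band.** Take two states with scores $\ell$ and $0$, and $\xi_2=0$. Let $\xi_1=0$ with probability $\frac{1-2\lambda}{1+2\lambda}$, and otherwise let $\xi_1=\pm\tau$ with equal probability. Let $H$ flip the state with probability $\frac14-\frac\lambda2$. This gives (1), with $f^*=\operatorname{sign}\ell$ and uninformative region $-\tau\le\ell<\tau$.
- **Several classes.** Take $H=I$ and give a bonus $\tau$ to a uniformly random class. The label is deterministic where one score leads by more than $\tau$. It is pure noise where all scores differ by less than $\tau$.
- **A separate selector.** Take states $+$, $-$ and "uninformative", with scores $\ell_f$, $-\ell_f$ and $-L\ell_g$ for large $L$. If the third state emits a fair coin, then $\kappa(H)=0$. If it instead reports "unsure" with probability $\theta$, and otherwise flips the coin, then $\kappa(H)\ge\theta/2$.

**Problem 1.** From independent examples $(x,y)$, construct a possibly randomized function $\widehat p$ with

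$$
\mathbb E\|\widehat p(x)-p(x)\|_1\le\varepsilon.
$$

The expectation covers the training sample, the learner's randomness and a fresh $x$.

Covariates are given as rational vectors. A learner is *efficient* if training and evaluation take expected time polynomial in $d$, $1/\varepsilon$ and the bit length of the covariates.

The lower bound uses the homogeneous continuous learning with errors problem. For a unit vector $w\in\mathbb R^n$, let $\mathcal H_{w,\beta,\gamma}$ have density proportional to

$$
e^{-\pi\|Y\|^2}\sum_{j\in\mathbb Z}e^{-\pi(j-\gamma\langle w,Y\rangle)^2/\beta^2}.
$$

**Assumption 1.** Let $\gamma=2\sqrt n$ and $\beta=n^{-C}$, for any constant $C>0$. No polynomial-time algorithm can decide, with success probability $1-o(1)$, whether its samples come from $\mathcal H_{w,\beta,\gamma}$ for a uniformly random $w$ or from $N(0,I/2\pi)$.

Bruna et al. (2021) prove that this holds unless there are polynomial-time quantum algorithms approximating the worst-case lattice problems GapSVP and SIVP within some polynomial factor.

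## 4 Our method

The method estimates $p$ on a pool of points $x_1,\dots,x_N$. It groups the points by their current estimate and tests whether that estimate is right. Throughout, $p_i=p(x_i)$, $q_i=q(x_i)$, and

$$
D=d+1,\qquad B=16D^2,\qquad \Lambda=18k^2B^3,\qquad \Gamma=(\Lambda B)^k.
$$

### 4.1 Nested cores

**Fact 1 (Forster decomposition; Diakonikolas et al., 2021, 2023).** Given nonzero rational vectors $(v_i)_{i\in S}$ in $\mathbb R^D$, one can compute in polynomial time a nonzero subspace $V$ and an invertible linear map $A:V\to V$ with the following property. The set $S'=\{i:v_i\in V\}$ has size at least $|S|\dim(V)/D$, and

$$
\frac1{|S'|}\sum_{i\in S'}\frac{\langle\theta,Av_i\rangle^2}{\|Av_i\|^2}\ \ge\ \frac{\|\theta\|^2}{2\dim V}\qquad\text{for all }\theta\in V.
$$

This form also appears as Theorem 8 of Alman et al. (2026). The conclusions can be checked exactly, so a randomized implementation may be repeated until it succeeds.

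Apply Fact 1 to $v_i=(x_i,1)$. For $i\in S'$, choose a power of two $\omega_i$ such that $a_i=\omega_iAv_i$ has norm in $[\frac12,1]$. Let $\nu$ be the probability distribution on $S$ that is proportional to $\omega$ on $S'$ and zero elsewhere. Define

$$
S^+=\Big\{i\in S:\ \nu_i\ge\frac1{2|S|}\Big\}.
$$

Let $\mathcal T(S)$ consist of the nonempty sets $\{i\in S':a_{i,e}>t\}$ and $\{i\in S':a_{i,e}<-t\}$, for $e\in[D]$ and $t\ge0$. There are at most $D|S|$ of them.

**Definition 3 (Core and tests).** Put $S_1=S$ and $S_{r+1}=S_r^+$. The *core* of $S$ is $K(S)=S_k$. Its *tests* are

$$
\mathcal U(S)=\mathcal T(S_1)\cup\dots\cup\mathcal T(S_{k-1})\cup\{K(S)\}.
$$

Both depend only on the covariates, and $|\mathcal U(S)|\le kD|S|$.

### 4.2 The learner

Given $\varepsilon\in(0,1)$ and a lower bound $0<\kappa\le\kappa(H)$, set

$$
M=\Big\lceil\frac{12m\Gamma}{\kappa\varepsilon}\Big\rceil,\qquad
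\mu=\frac{\varepsilon}{4(M+1)^m},\qquad
T=\Big\lceil\frac{2M^2}\mu\Big\rceil,\qquad
\sigma=\frac\varepsilon{4T}.
$$

**Algorithm 1 (Correct or Certify).** Initially every point is active and has estimate $c_i=0\in\mathbb R^m$. Repeat the following for at most $T$ rounds, stopping once fewer than $\varepsilon N/4$ points are active.

1. Let $S$ be a largest group of active points with a common estimate $c$. Compute $K(S)$ and $\mathcal U(S)$.
2. Put each point of $S$ into a set $R$ independently with probability $\sigma$, and read the labels in $R$. For $U\in\mathcal U(S)$ and $y\in[m]$, compute
$$
\widehat E(U,y)=\frac1\sigma\sum_{i\in U\cap R}\big(\mathbb 1\{y_i=y\}-c_y\big).
$$
3. If $|\widehat E(U,y)|>2|S|/M$ for some pair $(U,y)$, choose one such pair and *correct* it: add $\operatorname{sign}(\widehat E(U,y))/M$ to coordinate $y$ of $c_i$ for every $i\in U$. Otherwise *certify* $K(S)$ and deactivate its points.
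4. Deactivate the points of $R$.

Output $\widehat p_i=c_i$ for each certified point whose label was never read, and $\widehat p_i=0$ for all other points.

To predict at a new point $x$, insert it at a uniformly random position among $N-1$ training points and run Algorithm 1. Return its output, or return $0$ as soon as its label is requested.

## 5 Theoretical results

**Main Result (Informal).** Fix a noise matrix whose columns are not all equal. Under Assumption 1, Problem 1 has an efficient learner if and only if the columns are linearly independent.

If all columns are equal, the label is independent of $x$ and the problem is trivial. Proofs are in the Appendix.

**Theorem 1 (Efficient Learning).** For every Noisy Score Process with $\kappa(H)\ge\kappa>0$, Algorithm 1 solves Problem 1 with

$$
N=\Big(\frac{m\,(kd)^k}{\kappa\varepsilon}\Big)^{O(m)}.
$$

Its expected running time is polynomial in $N$ and the bit length of the covariates. It needs no knowledge of $H$ beyond $m$, $k$ and $\kappa$.

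The sample size does not depend on the bit length, the size of the weights or the score noise. The theorem rests on the following deterministic statement.

**Proposition 1 (Certificate).** For every nonempty finite index set $S$, we have $|K(S)|\ge|S|/B^{k-1}$. If $\kappa(H)\ge\kappa>0$, then for every $c\in\mathbb R^m$,

$$
\frac1{|K(S)|}\sum_{i\in K(S)}\|p_i-c\|_1\ \le\ \frac\Gamma\kappa\,\max_{U\in\mathcal U(S)}\frac1{|S|}\Big\|\sum_{i\in U}(p_i-c)\Big\|_1.
$$

**Remark 1.** On the left the norm is inside the sum, and on the right it is outside. Thus errors on the core cannot cancel in all the tests at once.

**Corollary 1 (Optimal Abstention).** Let $\widehat p$ solve Problem 1. For every loss $\mathcal L(a,y)\in[0,1]$ on a finite set of actions, the rule minimizing $\sum_y\widehat p_y(x)\mathcal L(a,y)$ has expected risk at most $\varepsilon$ above the Bayes risk.

In particular this holds for Chow's loss, which charges $1$ for an error and $c\in(0,1)$ for an abstention. If $|\max_yp_y(x)-(1-c)|\ge\Delta>0$ almost surely, the learned selector differs from the optimal selector with probability at most $\varepsilon/\Delta$.

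**Theorem 2 (Hardness).** Suppose Assumption 1 holds.

1. Let $H$ be any fixed rational noise matrix with $\kappa(H)=0$ whose columns are not all equal. Then Problem 1 has no efficient learner, even if $H$ is known.
2. Fix a rational $\lambda\in(0,\frac12]$, and let $f^*$ and $g^*$ in (1) be halfspaces. No efficient learner attains expected excess risk $\varepsilon$ for Chow's loss with cost $\frac14$.

Both statements allow arbitrary efficiently evaluable hypotheses.

**Remark 2.** In part 2, the Bayes rule predicts $f^*$ exactly where $g^*=1$. So no efficient method can recover both the selector and the predictor on the informative region, which is the task posed by Zhang et al. (2023). Their results show that polynomially many samples suffice, so the obstacle is computational. The hard instances have an informative fraction of order $d^{-1/4}$. Adding an informative atom, marked by an extra coordinate, raises this fraction to any constant below one and only rescales $\varepsilon$.

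## 6 Conclusion and Future Work

For linear scores under arbitrary independent noise, the rank of the noise matrix decides whether the conditional label distribution can be learned efficiently. Ambiguity between nearly tied classes is tractable. A hidden uninformative state whose labels imitate a mixture of the other states is not, although any inverse-polynomial visibility restores tractability.

The exponent of $d$ in Theorem 1 is $O(km)$, so the algorithm establishes polynomial-time learnability and is not practical. We do not know whether this exponent can be made independent of $k$ and $m$. Theorem 2 concerns inverse-polynomial accuracy, and for some matrices it uses score noise. In particular, it does not settle the noise-free intersection of two halfspaces (see Alman et al., 2026).

## Appendix A: Theoretic Results Details

### A.1 Preliminary

For a distribution $\nu$ on indices, write $\mathbb E_\nu\ell=\sum_i\nu_i\ell(x_i)$.

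**Lemma 1.** Let $\nu$, $S^+$ and $\mathcal T(S)$ be as in Section 4.1, and let $\ell$ be affine.

(a) For every $i\in S$, we have $\nu_i|\ell(x_i)|\le\frac{B}{2|S|}\mathbb E_\nu|\ell|$.

(b) We have $|S^+|\ge|S|/B$. The uniform distribution on $S^+$ is pointwise at most $B$ times the uniform distribution on $S$, and at most $2B\nu$.

(c) For any vectors $g_i\in\mathbb R^m$,
$$
\Big\|\sum_i\nu_i\ell(x_i)g_i\Big\|_1\le\frac{B^2}{|S|}\,\mathbb E_\nu|\ell|\,\max_{U\in\mathcal T(S)}\Big\|\sum_{i\in U}g_i\Big\|_1.
$$

*Proof.* Since $A$ is invertible on $V$, there is $\theta\in V$ with $\omega_i\ell(x_i)=\langle\theta,a_i\rangle$ for all $i\in S'$. Fact 1 and $\frac12\le\|a_i\|\le1$ give

$$
\|\theta\|\sum_{i\in S'}|\langle\theta,a_i\rangle|\ge\sum_{i\in S'}\langle\theta,a_i\rangle^2\ge\frac{|S'|}{8D}\|\theta\|^2\ge\frac{|S|}{8D^2}\|\theta\|^2.
$$

Therefore

$$
\|\theta\|\le\frac B{2|S|}\sum_{i\in S'}\omega_i|\ell(x_i)|. \tag{2}
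$$

Now $\omega_i|\ell(x_i)|\le\|\theta\|$, and dividing by $\sum_i\omega_i$ proves (a).

Taking $\ell=1$ gives $\nu_i\le B/(2|S|)$. The points outside $S^+$ have total mass at most $\frac12$, so $|S^+|\ge|S|/B$. For $i\in S^+$ this gives $1/|S^+|\le B/|S|\le2B\nu_i$, which proves (b).

For (c), let $G$ denote the maximum in the statement. For each coordinate $e$,

$$
\sum_{i\in S'}a_{i,e}g_i=\int_0^1\Big(\sum_{i:\,a_{i,e}>t}g_i-\sum_{i:\,a_{i,e}<-t}g_i\Big)dt
$$

has $\ell_1$ norm at most $2G$. Hence $\|\sum_i\omega_i\ell(x_i)g_i\|_1\le2G\sqrt D\,\|\theta\|$. Apply (2), divide by $\sum_i\omega_i$, and use $\sqrt D\le B$. ∎

### A.2 Proof of Computational Lower Bound

We prove Theorem 2. Fix label distributions $P_+$ and $P_-$ and a weight $\vartheta\in(0,1)$, and put

$$
P_0=\vartheta P_++(1-\vartheta)P_-.
$$

Fix also a loss $\mathcal L$ with values in $[0,1]$, and let $\phi(P)=\min_a\mathbb E_{y\sim P}\mathcal L(a,y)$. We require

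$$
\vartheta\phi(P_+)+(1-\vartheta)\phi(P_-)<\phi(P_0). \tag{3}
$$

Let $\tau=1/(4\gamma)$. A *slab instance* is a finitely supported law of $(X,y)$ with $X\in\mathbb Q^n$, such that for some unit vector $w$ the projection $s=\langle w,X\rangle$ avoids $\{0,\pm\tau\}$ and

$$
y\mid X\sim\begin{cases}P_+,&0<s<\tau,\\ P_-,&-\tau<s<0,\\ P_0,&|s|>\tau.\end{cases} \tag{4}
$$

The covariate $x$ lists the monomials of degree one and two in $X$. Thus $d=\Theta(n^2)$, and every quadratic polynomial in $s$ is affine in $x$.

We first show that no efficient learner has expected excess risk at most $1/n$ on all slab instances. We then realize these instances in the models of the theorem.

**Step 1: The reduction.** Suppose such a learner exists. Our covariates will have $O(n)$ bits per coordinate, except with probability $e^{-\Omega(n)}$. We train the learner and evaluate it on $n^2$ test examples, aborting if this takes more than $n$ times its expected time bound. At most $n^{C_0}$ examples are used in total, for a constant $C_0\ge2$. Set

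$$
\delta=n^{-C_0-2},\qquad\beta=n^{-C_0-4}.
$$

Given a sample $Y$ from the problem in Assumption 1, independently draw $R$ uniform on $[1,2]$ and a sign $b$ with $\mathbb P[b=+1]=\vartheta$. Output

$$
X=RY+\delta be_1,\qquad y\sim P_b,
$$

with the coordinates of $X$ rounded to multiples of $2^{-n}$.

**Step 2: Gaussian samples.** Given $R$ and $b$, omitting the shift $\delta be_1$ changes the law of $X$ by $O(\delta)$ in total variation. So the whole sample is within $o(1)$ of one whose labels have law $P_0$ and are independent of the covariates. Under that law every rule has risk at least $\phi(P_0)$.

**Step 3: Samples from $\mathcal H_{w,\beta,\gamma}$.** With probability $1-o(1)$ we have $|w_1|\ge1/n$. The distribution is unchanged by $w\mapsto-w$, so assume $w_1\ge1/n$.

Completing the square in the density gives $Y=tw+G$, where $G$ is Gaussian on $w^\perp$ with covariance $I/2\pi$ and

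$$
t=\frac{\gamma J}{\gamma^2+\beta^2}+\zeta,\qquad
\mathbb P[J=j]\propto e^{-\pi j^2/(\gamma^2+\beta^2)},\qquad
\zeta\sim N\Big(0,\frac{\beta^2}{2\pi(\gamma^2+\beta^2)}\Big).
$$

The variables $J\in\mathbb Z$, $\zeta$ and $G$ are independent, and $\mathbb P[J=0]=\Theta(n^{-1/2})$.

We modify the generated distribution in two ways. First, omit the shift whenever $J\ne0$. If $J\neq0$ and $|\zeta|\le\beta$, then $|t|\ge1/(2\gamma)$. By Lemma 3, this modification costs $O(n\delta)+e^{-\Omega(n)}$ in total variation. Second, condition on $|\zeta|\le\beta$ and $\|Y\|\le n$, which costs $e^{-\Omega(n)}$. Over $n^{C_0}$ examples the total cost is $o(1)$.

The modified law has finite support, and for large $n$ it is a slab instance:

- If $J=0$, then $s$ is within $2\beta+\sqrt n\,2^{-n}$ of $\delta bw_1$, and $n\beta\le\delta w_1\le\delta$. Hence $0<|s|<\tau$ and $\operatorname{sign}s=b$.
- If $J\ne0$, then $|s|\ge1/(2\gamma)-\sqrt n\,2^{-n}>\tau$, and $X$ is independent of $b$.

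By (3), its Bayes risk is at most $\phi(P_0)-c_1/\sqrt n$ for a constant $c_1>0$. By Markov's inequality, with probability $1-o(1)$ the learner is not aborted and its rule has risk at most $\phi(P_0)-c_1/(2\sqrt n)$.

**Step 4: The test.** Answer "not Gaussian" exactly when the run finishes and the average test loss is below $\phi(P_0)-c_1/(4\sqrt n)$. By Steps 2 and 3 and Hoeffding's inequality, this answer is correct with probability $1-o(1)$. That contradicts Assumption 1.

**Step 5: Part 2 of the theorem.** Let $P_\pm$ have mean $\pm(\frac12+\lambda)$, and let $\vartheta=1/(1+2\lambda)$. Then $P_0$ has mean $\frac12-\lambda$. With

$$
f^*=\operatorname{sign}\big(s(s+\tau)\big),\qquad g^*=\operatorname{sign}(\tau^2-s^2),
$$

the law (4) is exactly (1), and both functions are halfspaces in $x$. For Chow's loss with cost $\frac14$, we have $\phi(P_\pm)=\frac14-\frac\lambda2$ and $\phi(P_0)=\frac14$. So (3) holds.

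**Step 6: Part 1 of the theorem.** Split a nonzero kernel vector of $H$ into its positive and negative parts and normalize. This gives probability vectors $\alpha$ and $\alpha'$ with disjoint supports and $H\alpha=H\alpha'$.

On a finite support, score noise can restrict the competition to a random set of states. It suffices to set $\xi_j=0$ on that set and make $\xi_j$ sufficiently negative elsewhere. Scores not specified below are zero.

*Case I: some column in the support of $\alpha$ or $\alpha'$ differs from $H\alpha$.* By symmetry, let it be $h_{j_0}$ with $\alpha'_{j_0}>0$. Then $\vartheta=\alpha'_{j_0}<1$. Put

$$
\alpha''=\frac{\alpha'-\vartheta e_{j_0}}{1-\vartheta},\qquad P_+=h_{j_0},\qquad P_-=H\alpha'',
$$

so that $P_0=H\alpha$. The noise draws $I\sim\alpha$ and $I'\sim\alpha''$, and restricts the competition to $\{I,I',j_0\}$. Set $u_{j_0}=s$, and $u_j=L(s^2-\tau^2)$ on the support of $\alpha$. For large $L$, the winner is $I$ when $|s|>\tau$, is $j_0$ when $0<s<\tau$, and is $I'$ when $-\tau<s<0$. This gives (4).

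*Case II: all those columns equal $H\alpha$.* After relabeling, $h_1=h_2\ne h_3$. The noise restricts the competition to $\{1,3\}$ or $\{2,3\}$, with equal probability. Set

$$
u_1=s(\tau+s),\qquad u_2=s(\tau-s),\qquad u_3=0.
$$

When $|s|<\tau$, both $u_1$ and $u_2$ have the sign of $s$. When $|s|>\tau$, we have $u_1>0>u_2$. This gives (4) with $P_+=h_1$, $P_-=h_3$ and $\vartheta=\frac12$.

In both cases $P_+\ne P_0$, so some label $y_0$ has $P_+(y_0)>P_0(y_0)$. Take two actions, with losses $\mathbb 1\{y\ne y_0\}$ and $1-P_0(y_0)$. Then

$$
\phi(P)=1-\max\{P(y_0),P_0(y_0)\},
$$

and (3) holds. By Corollary 1, an efficient solution of Problem 1 with $\varepsilon=1/n$ would give the learner just ruled out. ∎

### A.3 Proof of the Certificate

Let $z_\xi(i)$ be the winning state at $x_i$ under noise $\xi$. For a partition $\mathcal P$ of $[k]$, define

$$
\operatorname{dis}_S(\mathcal P)=\mathbb P\big[z_\xi(I)\text{ and }z_\xi(I')\text{ lie in different blocks of }\mathcal P\big].
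$$

Here $I$ and $I'$ are independent and uniform on $S$, and both points receive the *same* noise $\xi$. This coupling is used only in the analysis.

**Lemma 2 (Refinement).** Let $\nu$ and $S^+$ be constructed from $S$. Suppose that every affine $\ell$ with $\mathbb E_\nu\ell=0$ satisfies

$$
\|\mathbb E_\nu[\ell q]\|_1\le\eta\,\mathbb E_\nu|\ell|. \tag{5}
$$

If $\mathcal P$ has fewer than $k$ blocks, one block can be split in two so that the resulting partition $\mathcal P'$ satisfies

$$
\operatorname{dis}_{S^+}(\mathcal P')\le\Lambda\big(\operatorname{dis}_S(\mathcal P)+\eta\big).
$$

*Proof.* Put $\rho=\operatorname{dis}_S(\mathcal P)$. Fix a block $C$ with at least two states, and fix $j_0\in C$. For $j\in C$ define

$$
\ell_j=u_j-u_{j_0}-\mathbb E_\nu[u_j-u_{j_0}],\qquad \xi'_j=\xi_j+\mathbb E_\nu[u_j-u_{j_0}].
$$

Let $z^C_\xi(i)$ be the smallest maximizer of $\ell_j(x_i)+\xi'_j$ over $j\in C$. It equals $z_\xi(i)$ whenever $z_\xi(i)\in C$. Let $\pi_\xi$ be the law of $z^C_\xi(i)$ for $i\sim\nu$.

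**Step 1: Choice of the split.** Let $s=\max_{j\in C}\mathbb E_\nu|\ell_j|$. Suppose first that $s>0$. The numbers $\mathbb E_\nu|\ell_j|$ include both $0$ and $s$, so two consecutive values differ by at least $s/k$. Split $C$ into $C_1$ and $C_2$ at that gap. By the triangle inequality,

$$
\mathbb E_\nu|\ell_j-\ell_{j'}|\ge s/k\qquad(j\in C_1,\ j'\in C_2). \tag{6}
$$

If $s=0$, take any split into two nonempty parts.

**Step 2: Removing the other blocks.** Let $t(\xi)$ be the fraction of $i\in S$ with $z_\xi(i)\in C$, and let $\chi(\xi)=\mathbb 1\{t(\xi)\ge\frac12\}$. Call $(i,\xi)$ *exceptional* if $\mathbb 1\{z_\xi(i)\in C\}\ne\chi(\xi)$. For $I$ uniform on $S$,

$$
\mathbb P[(I,\xi)\text{ exceptional}]=\mathbb E\min\{t,1-t\}\le\mathbb E[2t(1-t)]\le\rho. \tag{7}
$$

By (5),

$$
\mathbb E_\xi\sum_i\nu_i\,\mathbb 1\{z_\xi(i)\in C\}\,\ell_{z^C_\xi(i)}(x_i)=\sum_{j\in C}\mathbb E_\nu\big[\ell_j(x)\,q(x)_j\big]\le k\eta s.
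$$

Replace the indicator by $\chi(\xi)$. Only exceptional terms change, and by Lemma 1(a) each changes by at most $Bs/|S|$. With

$$
F(\xi)=\sum_i\nu_i\,\ell_{z^C_\xi(i)}(x_i),
$$

inequality (7) therefore gives

$$
\mathbb E_\xi[\chi F]\le(k\eta+B\rho)s. \tag{8}
$$

**Step 3: Competition within the block forces correlation.** Fix $\xi$. Put $W=\max_{j\in C}(\ell_j+\xi'_j)$ and $Z_j=W-\ell_j-\xi'_j\ge0$. Since $\ell_j$ is centered,

$$
r_j:=\mathbb E_\nu Z_j=\mathbb E_\nu W-\xi'_j.
$$

It follows that

$$
\sum_{j\in C}\pi_\xi(j)r_j=\mathbb E_\nu W-\sum_{j\in C}\pi_\xi(j)\xi'_j=F(\xi).
$$

Also $\ell_j-\ell_{j'}=(Z_{j'}-r_{j'})-(Z_j-r_j)$. A nonnegative variable has mean absolute deviation at most twice its mean, so

$$
\mathbb E_\nu|\ell_j-\ell_{j'}|\le2r_j+2r_{j'}.
$$

Multiply by $\pi_\xi(j)\pi_\xi(j')$ and sum over $C_1\times C_2$. When $s>0$, (6) yields

$$
\frac sk\,\pi_\xi(C_1)\pi_\xi(C_2)\le2F(\xi).
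$$

Together with (8), this gives

$$
\mathbb E_\xi\big[\chi\,\pi_\xi(C_1)\pi_\xi(C_2)\big]\le2k(k\eta+B\rho). \tag{9}
$$

The unknown scale $s$ has cancelled. If $s=0$, then $z^C_\xi$ is constant on the support of $\nu$, so (9) holds with left side zero.

**Step 4: Passing to $S^+$.** Let $I$ and $I'$ be independent and uniform on $S^+$. If their winners lie in different blocks of $\mathcal P'$, at least one of the following events occurs. We bound each by Lemma 1(b).

- The winners lie in different blocks of $\mathcal P$. This has probability at most $B^2\rho$.
- The pair $(I,\xi)$ is exceptional. By (7), this has probability at most $B\rho$.
- We have $\chi(\xi)=1$, and $z^C_\xi(I)$ and $z^C_\xi(I')$ lie in different parts of $C$. By (9), this has probability at most $(2B)^2\cdot4k(k\eta+B\rho)$.

The sum is at most $18k^2B^3(\rho+\eta)$. ∎

**Proof of Proposition 1.** Lemma 1(b) gives $|S_r|\ge|S|/B^{r-1}$, which proves the size bound. Write $K=K(S)$ and

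$$
\Delta=\max_{U\in\mathcal U(S)}\frac1{|S|}\Big\|\sum_{i\in U}(p_i-c)\Big\|_1.
$$

Fix $r\le k-1$, and let $\nu$ be constructed from $S_r$. By Lemma 1(c), every affine $\ell$ satisfies

$$
\|\mathbb E_\nu[\ell(p-c)]\|_1\le B^{r+1}\Delta\,\mathbb E_\nu|\ell|\le B^k\Delta\,\mathbb E_\nu|\ell|.
$$

If $\mathbb E_\nu\ell=0$, the vector on the left is $H\,\mathbb E_\nu[\ell q]$, and the coordinates of $\mathbb E_\nu[\ell q]$ sum to zero. Definition 2 then gives (5) with $\eta=B^k\Delta/\kappa$.

Start from the partition with one block, whose disagreement is zero. Apply Lemma 2 to $S_1,\dots,S_{k-1}$ in turn. After these $k-1$ splits every block is a singleton. So for independent uniform $I,I'\in K$,

$$
\mathbb P[z_\xi(I)\ne z_\xi(I')]\le(\Lambda+\dots+\Lambda^{k-1})\eta\le2\Lambda^{k-1}\eta.
$$

For fixed indices, the coupling inequality gives

$$
\|p_i-p_{i'}\|_1\le\|q_i-q_{i'}\|_1\le2\,\mathbb P_\xi[z_\xi(i)\ne z_\xi(i')].
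$$

Let $\bar p$ be the average of $p_i$ over $K$. By convexity, the average of $\|p_i-\bar p\|_1$ over $K$ is at most $4\Lambda^{k-1}\eta$. Since $K$ is itself a test, $\|\bar p-c\|_1\le B^{k-1}\Delta$. The sum of these two bounds is at most $(\Lambda B)^k\Delta/\kappa$. ∎

### A.4 Proof of Sample and Time Upper Bound

We prove Theorem 1. Choose $N$ so that

$$
\frac{\mu\sigma^2N}{2M^2}\ge\log\frac{8kDm^2TN}\varepsilon. \tag{10}
$$

Some $N=M^{O(m)}$ suffices. Since $\Gamma=(kd)^{O(k)}$, this is the claimed bound. We first run Algorithm 1 on $N$ labeled points and condition on their covariates.

**The estimates stay on a grid.** If $c_y=0$ then $\widehat E(U,y)\ge0$, and if $c_y=1$ then $\widehat E(U,y)\le0$. So all estimates remain in $\{0,\frac1M,\dots,1\}^m$. There are at most $(M+1)^m$ groups, and every round has $|S|\ge\mu N$.

**The tests are accurate.** No label of an active point has been read. Given the history, these labels are therefore independent with laws $p_i$. Thus $\widehat E(U,y)$ is a sum of at most $|S|$ independent terms in $[-1/\sigma,1/\sigma]$, with mean

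$$
E(U,y)=\sum_{i\in U}(p_{i,y}-c_y).
$$

By Hoeffding's inequality, $|\widehat E-E|>|S|/M$ has probability at most $2e^{-\sigma^2|S|/(2M^2)}$. There are at most $kDNm$ pairs $(U,y)$ per round. By (10), with probability at least $1-\varepsilon/(4m)$, all estimates in all rounds have error at most $|S|/M$. Call this event $\mathcal E$.

**The loop ends in time.** On $\mathcal E$, a correction has $|E(U,y)|>|S|/M$ and moves in the direction of $E(U,y)$. It decreases $\sum_{i\le N}\|p_i-c_i\|_2^2$ by

$$
\frac{2|E(U,y)|}M-\frac{|U|}{M^2}\ge\frac{\mu N}{M^2}.
$$

This potential starts at no more than $N$, so there are at most $M^2/\mu$ corrections. Each certification deactivates at least $\mu N/B^{k-1}$ points, so there are at most $B^{k-1}/\mu$ certifications. The total is less than $T$. Hence fewer than $\varepsilon N/4$ points remain active at the end.

**The error is small.** On $\mathcal E$, a certification has $|E(U,y)|\le3|S|/M$ for every $U$ and $y$. By Proposition 1, the average error of $c$ on the certified core is at most

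$$
\frac{3m\Gamma}{\kappa M}\le\frac\varepsilon4.
$$

The certified cores are disjoint. An output of $0$ has error $1$, and every output has error at most $m$. The expected fraction of labels read is at most $\sigma T=\varepsilon/4$. Adding the contributions of certified points, remaining active points, read points and the failure of $\mathcal E$, we obtain

$$
\mathbb E\,\frac1N\sum_{i=1}^N\|\widehat p_i-p_i\|_1\le\frac\varepsilon4+\frac\varepsilon4+\frac\varepsilon4+m\cdot\frac\varepsilon{4m}=\varepsilon. \tag{11}
$$

**A fresh point.** For the analysis, give the query point an unobserved label drawn from $p(x)$. The prediction rule returns exactly what the fully labeled run returns at that point. Indeed, both return $0$ if the label is requested, and otherwise the run does not depend on it. The pool is i.i.d. and the query position is uniform and independent of the pool. So the expected prediction error is the average of (11) over the covariates.

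**Running time.** Each of the at most $T$ rounds makes $k-1$ calls to Fact 1 on subsets of the original points. It then evaluates at most $kDNm$ sums. The expected total time is polynomial in $N$ and the bit length. ∎

### A.5 Missing Proof for Corollary 1

Fix $x$. Let $\widehat a$ and $a^*$ be optimal for $\widehat p(x)$ and $p(x)$ respectively. The vector $v=\mathcal L(\widehat a,\cdot)-\mathcal L(a^*,\cdot)$ satisfies $\|v\|_\infty\le1$ and $\langle\widehat p(x),v\rangle\le0$. Hence the conditional excess risk is

$$
\langle p(x),v\rangle\le\langle p(x)-\widehat p(x),v\rangle\le\|p(x)-\widehat p(x)\|_1.
$$

Taking expectations proves the first claim.

For Chow's loss, the two selectors compare $\max_y\widehat p_y(x)$ and $\max_yp_y(x)$ with $1-c$. Under the gap condition they can differ only if $\|\widehat p(x)-p(x)\|_1\ge\Delta$. Markov's inequality completes the proof. ∎

## Appendix B: Technical Lemma

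The next lemma is a form of the noise-flooding argument used in cryptography. Random scaling hides a small shift, except near the secret hyperplane.

**Lemma 3.** Let $w\in\mathbb R^n$ be a unit vector and let $t\ne0$. Let $G$ be centered Gaussian on $w^\perp$ with covariance $I/2\pi$, and let $R$ be independent and uniform on $[1,2]$. Put $Z=R(tw+G)$. For every $v\in\mathbb R^n$,

$$
d_{\mathrm{TV}}(Z+v,Z)=O\big(\|v\|(1+\sqrt n/|t|)\big).
$$

*Proof.* The projections of $Z$ and $Z+v$ on $w$ are uniform on two intervals of length $|t|$, offset by at most $\|v\|$. They can be coupled to agree except with probability at most $\|v\|/|t|$.

Given a common value of the projection, the orthogonal components are Gaussian. Their means differ by at most $\|v\|$. Their covariances are $R_1^2I/2\pi$ and $R_2^2I/2\pi$, where $R_1,R_2\in[1,2]$ and $|R_1-R_2|\le\|v\|/|t|$. Their relative entropy is therefore $O(\|v\|^2+n\|v\|^2/t^2)$. Pinsker's inequality gives the claim. ∎
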